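# Heterogeneous-Agent Mirror Learning without Fixed Points: A Short Proof of the Fundamental Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Several algorithms for cooperative *multi-agent reinforcement learning* (MARL) owe their guarantees to the Fundamental Theorem of *Heterogeneous-Agent Mirror Learning* (HAML), which asserts monotonic improvement and convergence to the set of Nash equilibria. Its known proof, however, shows that limit points are fixed by every ordered update. This requires continuity of the maximisers, and the argument then borrows the hardest step of the single-agent theory. In this paper, we give a short, self-contained proof that dispenses with fixed points. The objective attained by the first agent to move is at most the increase of the value function. It is therefore almost surely summable, and a one-state perturbation shows that every limit point is an equilibrium. We obtain all four conclusions of the theorem, with arbitrary tie-breaking. We rely on two conditions that the original proof uses but its definitions omit, and we show that the theorem is false if either is dropped.

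## 1 Introduction

*Mirror learning* [2] treats many policy optimisation methods as one procedure: maximise an expected advantage, less a penalty called the *drift*, over a neighbourhood of the current policy. Kuba et al. [1] carried it over to cooperative MARL by letting the agents take such steps one after another, in a random order. Their Fundamental Theorem says that the joint return never decreases, that the values and the returns converge to those of a Nash equilibrium, and that all limit policies are equilibria. The theorem reappears in the journal article [3], and the framework has since been applied to multi-turn training of language-model agents [4].

The proof in [1] studies *where the update sends a policy*. It has to show that a composition of $n$ maximisation steps is continuous, that limit points are fixed by it, and that its fixed points are equilibria.

In this paper, we track only *how much the first agent can gain*. The resulting proof consists of one Bellman identity, two short lemmas and a summation. It uses no maximum theorem, no result of single-agent mirror learning, and no uniqueness of maximisers.

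One caveat concerns the statement itself. Read with only the definitions printed in [1], the theorem is false (Propositions 1 and 2). We prove it under two further conditions, both already invoked in the original proof, and restrict the drifts, neighbourhoods and sampling distributions in no other way.

## 2 Problem Formulations

As in [1], we work with a finite cooperative Markov game. It has agents $\mathcal N=\{1,\dots,n\}$, states $\mathcal S$, action sets $\mathcal A^i$, a common reward $r$, a transition kernel $P$, a discount $\gamma\in[0,1)$ and a positive initial distribution $d$. Agent $i$ has the policy space $\Pi^i=\mathcal P(\mathcal A^i)^{\mathcal S}$, and $\Pi=\prod_i\Pi^i$ is compact in the Euclidean topology.

A joint policy $\pi$ induces a reward vector $r_\pi$ and a stochastic matrix $P_\pi$. Its value function $V_\pi=(I-\gamma P_\pi)^{-1}r_\pi$ is continuous in $\pi$, and its return is $J(\pi)=\sum_s d(s)V_\pi(s)$. It is a *Nash equilibrium* (NE) if $J(q,\pi^{-i})\le J(\pi)$ for all $i\in\mathcal N$ and $q\in\Pi^i$. Inequalities between functions on $\mathcal S$ are meant at every state.

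The expected advantage of a joint policy $\sigma$ over $\pi$ is

$$A_\pi(\cdot,\sigma)\triangleq r_\sigma+\gamma P_\sigma V_\pi-V_\pi=(I-\gamma P_\sigma)(V_\sigma-V_\pi).$$

Inverting the matrix gives the performance difference identity of [5],

$$V_\sigma-V_\pi=\sum_{t=0}^\infty\gamma^tP_\sigma^t\,A_\pi(\cdot,\sigma).\tag{1}$$

Suppose that the agents in an ordered set $B$ have moved from $\pi^B$ to $\sigma^B$, and that agent $i\notin B$ considers a policy $q$. Its *gain* at state $s$ is

$$G^i_\pi(q|s,\sigma^B)\triangleq A_\pi\big(s,(\sigma^B,q,\pi^{\rm rest})\big)-A_\pi\big(s,(\sigma^B,\pi^i,\pi^{\rm rest})\big),$$

where the remaining agents follow $\pi$. This is the expected multi-agent advantage of [1]. It is an affine function of $q(\cdot|s)$ alone, and vanishes at $\pi^i(\cdot|s)$. When $B$ is empty, we omit $\sigma^B$ from all notation.

A HAML algorithm has three ingredients.

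- A **heterogeneous-agent drift functional** (HADF) $\mathfrak D^i_\pi(q|s,\sigma^B)\ge0$ is a function of $q(\cdot|s)$ whose value and Gâteaux derivatives vanish at $\pi^i(\cdot|s)$. It comes with state distributions $\nu^i_{\pi,q}$ such that the *drift* $\mathfrak D^{i,\nu}_\pi(q|\sigma^B)\triangleq\sum_s\nu^i_{\pi,q}(s)\,\mathfrak D^i_\pi(q|s,\sigma^B)$ is continuous in $(\pi,\sigma^B,q)$.
- A **neighbourhood operator** assigns to $\pi$ a set $\mathcal U^i(\pi)\subseteq\Pi^i$ containing all policies close enough to $\pi^i$. This is the ball condition of [1], whose metric is understood to induce the usual topology. (The discrete metric would allow an agent that can never move.)
- A **sampling distribution** $\beta_\pi\in\mathcal P(\mathcal S)$ is positive and continuous in $\pi$.

The expectation under $\beta_\pi$ of the heterogeneous-agent mirror operator of [1] is then

$$F^i_\pi(q|\sigma^B)\triangleq\sum_s\beta_\pi(s)\,G^i_\pi(q|s,\sigma^B)-\mathfrak D^{i,\nu}_\pi(q|\sigma^B).\tag{2}$$

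It is continuous in $(\pi,\sigma^B,q)$ and equals zero at $q=\pi^i$.

> **Algorithm Template 1 (HAML [1]).** Start from $\pi_0\in\Pi$. At iteration $k=0,1,\dots$, draw an order $i_{1:n}$, independently of the past, from a fixed positive distribution on the permutations of $\mathcal N$. For $m=1,\dots,n$, choose
> $$\pi^{i_m}_{k+1}\in\operatorname*{arg\,max}_{q\in\mathcal U^{i_m}(\pi_k)}F^{i_m}_{\pi_k}\big(q\,\big|\,\pi_{k+1}^{i_{1:m-1}}\big).$$

The template presupposes that these maxima are attained. Ties may be broken by any function of the history. Each $\pi_k$ then takes finitely many values, so no question of measurability arises. Randomised tie-breaking reduces to this case by conditioning on its independent seed.

## 3 The State of Affairs in HAML Theory

We first identify what the definitions above leave out, and then review the existing arguments.

### 3.1 Printed *vs.* Intended Hypotheses

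The three propositions below are proved in Appendix A. They refer to the four properties claimed in [1], which are listed in Theorem 1.

A neighbourhood need only *contain* a ball, and $\nu^i_{\pi,q}$ may depend on $q$. Either freedom can make it profitable to give up value at one state for the sake of another.

**Proposition 1 (Trap of Coupled States).** *There are one-agent HAML algorithms, with continuous and compact-valued neighbourhood operators, for which Properties 1–4 all fail. One of them has zero drift, and another has $\mathcal U\equiv\Pi$.*

Moreover, nothing prevents the balls from collapsing along a run.

**Proposition 2 (Trap of Shrinking Neighbourhoods).** *There is a one-agent HAML algorithm with zero drift, whose neighbourhoods are sup-norm balls, for which Properties 2–4 fail.*

Finally, when ties occur, convergence must be understood almost surely.

**Proposition 3 (Trap of Ties).** *There is a three-agent HAML algorithm, with zero drifts and $\mathcal U^i\equiv\Pi^i$, for which Property 4 fails along some sequence of orders.*

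### 3.2 A Second Look at Existing Proofs

**The fixed-point argument.** The proof in [1] first obtains monotonicity from three lemmas. It then applies Berge's maximum theorem agent by agent to obtain continuity of the update, which it treats as single-valued. An argument by contradiction shows that each limit point is fixed under every order. The drift is finally removed by citing the step of [2] which that paper singles out as its hardest. The maximum-entropy extension [6] also proceeds through fixed points, and we know of no proof for general HAML that does not. From this line of work we keep the one-state reset [1], the telescoping of advantages [7], and the idea of a small perturbation [2].

**Multi-agent trust-region learning.** The idea of looking at the first agent in the order comes from [8, Theorem 3], which treats one particular KL penalty. That penalty is chosen so that the agents' objectives bound the increase of $J$ from below. A general HAML objective has no such property. Le and Ta [9] prove a convergence rate, again for a particular KL-regularised update.

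**Block coordinate methods.** Passing to the limit in optimal values, instead of optimisers, is how Razaviyayn, Hong and Luo avoid uniqueness assumptions [10, Theorems 1 and 3]. They too need a surrogate that bounds the true objective. Summing expected progress to obtain almost sure stationarity is standard for randomised block methods; see [11, Theorem 1]. Cycling under a fixed order, as in Proposition 3, goes back to Powell [12].

Our contribution is to observe that a state-wise estimate, Lemma 1, can replace the missing bound on $J$. The direct arguments of [8, 10, 11] then apply to the whole HAML class, and the fixed-point step disappears.

## 4 HAML without Fixed Points

### 4.1 Setting up the Proof

To *reset* a policy $q\in\Pi^i$ at a state $s$ is to replace $q(\cdot|s)$ by the current $\pi^i(\cdot|s)$, leaving the other states alone. We assume the following for every agent $i$ and every $\pi$.

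- **(R)** Resetting a policy of $\mathcal U^i(\pi)$ at one state keeps it in $\mathcal U^i(\pi)$ and, for any $\sigma^B$, does not increase its drift.
- **(C)** The operator $\mathcal U^i$ is lower hemicontinuous: if $\pi_j\to\pi$, then every member of $\mathcal U^i(\pi)$ is a limit of policies $q_j\in\mathcal U^i(\pi_j)$.

Both are used in [1, Appendix C]. The proof of Lemma 3 there takes the reset policy to be feasible, and takes the terms of the objective at the other states to be unchanged. Together these amount to a stronger form of (R). Step 2 there explicitly invokes continuity of the neighbourhood operators, which implies (C). The examples behind Propositions 1 and 2 show that neither half of (R), nor (C), can be dropped.

**Definition 1.** The **first-mover value** of agent $i$ at $\pi$ is

$$h^i(\pi)\triangleq\sup_{q\in\mathcal U^i(\pi)}F^i_\pi(q)\ \ge\ F^i_\pi(\pi^i)=0.$$

### 4.2 Theoretical Properties of HAML

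The first lemma says that whatever an agent achieves in its own objective shows up in the value function.

**Lemma 1 (Progress).** *Assume (R). If one iteration, in the order $i_{1:n}$, takes $\pi$ to $\sigma$, then $V_\sigma\ge V_\pi$ and, for every $m$,*

$$F^{i_m}_\pi\big(\sigma^{i_m}\big|\sigma^{i_{1:m-1}}\big)\le\sum_s\big[V_\sigma(s)-V_\pi(s)\big].$$

*For $m=1$, the left-hand side is $h^{i_1}(\pi)$.*

The second says that an agent with nothing to gain by moving first is playing a best response.

**Lemma 2 (Best Response).** *Assume (C). If $\pi_j\to\pi$ and $h^i(\pi_j)\to0$, then $V_{(q,\pi^{-i})}\le V_\pi$ for every $q\in\Pi^i$.*

Total progress is bounded, and every agent moves first with positive probability. Hence the first-mover values tend to zero, which yields the main theorem of [1].

**Theorem 1 (The Fundamental Theorem of HAML).** *Take any HADFs, neighbourhood operators and sampling distributions satisfying (R) and (C). Let $(\pi_k)$ be generated by Algorithm Template 1 from any $\pi_0\in\Pi$. Then Property 1 holds on every run, and Properties 2–4 hold almost surely.*

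1. *$J(\pi_{k+1})\ge J(\pi_k)$ for all $k$.*
2. *$V_{\pi_k}$ converges to the value function of a Nash equilibrium.*
3. *$J(\pi_k)$ converges to the return of a Nash equilibrium.*
4. *The $\omega$-limit set of $(\pi_k)$ is non-empty, and each of its points is a Nash equilibrium.*

The whole proof is in Appendices B and C, and uses nothing beyond Equation (1) and the definitions.

The original proof treats the update as a continuous single-valued map. In the setting where Berge's theorem justifies this, the words "almost surely" can be removed, and the order need not be random at all. The following analogue of [10, Theorem 2(b)] is proved in Appendix D. It is not needed for Theorem 1.

**Proposition 4 (Any Order Suffices without Ties).** *In the setting of Theorem 1, suppose that every $\mathcal U^i$ has a closed graph and that every $F^i_\pi(\cdot|\sigma^B)$ has a unique maximiser on $\mathcal U^i(\pi)$. Then Properties 1–4 hold for every sequence of orders.*

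### 4.3 Existing HAML Instances

The drift half of (R) holds whenever $\nu^i_{\pi,q}$ does not depend on $q$, since a reset deletes one non-negative term. It also holds when the drift is the maximum of the HADF over states. The operator $\mathcal U^i\equiv\Pi^i$ trivially satisfies the remaining requirements. Thus (R) and (C) hold for the ingredients that [1] assigns to HAPPO and HAA2C.

HATRPO has zero drift and $\mathcal U^i(\pi)=\{q:K_\pi(q)\le\delta\}$, where $\delta>0$,

$$K_\pi(q)=\sum_s\rho_\pi(s)\,\mathrm{KL}\big(\pi^i(\cdot|s),q(\cdot|s)\big),$$

and $\rho_\pi=d^\top(I-\gamma P_\pi)^{-1}$. A reset again deletes a non-negative term, so (R) holds. By convexity of $K_\pi$, the full-support policies with $K_\pi(q)<\delta$ are dense in $\mathcal U^i(\pi)$. For each of them, $K_\pi(q)$ is continuous in $\pi$, so $q$ eventually lies in $\mathcal U^i(\pi_j)$ when $\pi_j\to\pi$. This gives (C).

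## 5 Conclusion

We proved the Fundamental Theorem of HAML by following one number per agent, its first-mover value. The argument needs no analysis of the update map, and so it also covers algorithms with ties. It separates the roles of the hypotheses: (R) gives improvement, (C) lets us pass to the limit, and the random order prevents cycling through ties.

## Appendix A. Proofs of Preliminary Results

Propositions 1 and 2 use the same game. It has one agent, two absorbing states $s_1,s_2$, actions $\{0,1\}$, reward $r(s,a)=a$, and $d=(\frac14,\frac34)$.

Describe policies by their probabilities of action $1$ at the two states, writing $\pi=(x,y)$ and $q=(x',y')$. The gains at the two states are $x'-x$ and $y'-y$. The return is $J(\pi)=\frac{x+3y}{4(1-\gamma)}$, so the only NE is $(1,1)$. We take $\beta_\pi(s_1)=\frac14(2+y-x)$ and $\pi_0=(0,1)$.

### A.1 Proof of Proposition 1

*Zero drift.* Let $\mathcal U(\pi)$ consist of the closed sup-norm ball of radius $\frac1{10}$ about $\pi$, together with the point $(y,x)$. Then

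$$F_{\pi_0}(q)=\tfrac34x'-\tfrac14(1-y').$$

This is at most $\frac3{40}$ on the ball and equals $\frac12$ at $(1,0)$. Hence $\pi_1=(1,0)$.

*Full neighbourhood.* Let $\mathcal U\equiv\Pi$ and

$$\mathfrak D_\pi(q|s_1)=y(x'-x)^2,\qquad\mathfrak D_\pi(q|s_2)=x(y'-y)^2,\qquad\nu_{\pi,q}(s_1)=\tfrac12(1+y'-x').$$

Then

$$F_{\pi_0}(q)=\tfrac34x'-\tfrac14(1-y')-\tfrac12(1+y'-x')\,x'^2,$$

which is affine in $y'$. At $y'=0$ it is at most $\frac12$, with equality only for $x'=1$. At $y'=1$ it is at most $\frac34x'-\frac12x'^2\le\frac9{32}$. Again $\pi_1=(1,0)$.

Both update rules are symmetric under exchanging the states, so the iterates alternate between $(0,1)$ and $(1,0)$ forever. These policies have different returns and neither is a NE, so all four properties fail. ∎

### A.2 Proof of Proposition 2

Take zero drift. Let $\mathcal U(\pi)$ be the closed sup-norm ball about $\pi$ of radius $\frac12|x-\frac12|$ if $x\ne\frac12$, and of radius $1$ otherwise. Then $\pi_k=(\frac12-2^{-k-1},1)$. The limit $(\frac12,1)$ has a smaller return than the only NE. ∎

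### A.3 Proof of Proposition 3

Take one state, three agents with actions $\{0,1\}$, and reward $1$ if $a^2=1$ and $a^1=a^3$, and $0$ otherwise. Start from $(0,0,0)$ and suppose that the order is always $(1,2,3)$.

At the pure profile $(c,0,c)$, agent 1 is indifferent and may switch to $1-c$. Agent 2 is then indifferent, because $a^1\ne a^3$, and may keep $0$. Agent 3 is indifferent and may switch to $1-c$. With these choices the iterates alternate between $(0,0,0)$ and $(1,0,1)$. At both profiles, agent 2 has a profitable deviation. ∎

## Appendix B. Proofs of Lemmas 1 and 2

### B.1 Proof of Lemma 1

Let $g_m(s)=G^{i_m}_\pi(\sigma^{i_m}|s,\sigma^{i_{1:m-1}})$. If $g_m(s)<0$, then by (R), resetting $\sigma^{i_m}$ at $s$ is feasible and raises the objective (2) by at least $-\beta_\pi(s)g_m(s)>0$. This contradicts maximality, so $g_m\ge0$ for all $m$.

The gains telescope to $\sum_m g_m=A_\pi(\cdot,\sigma)$, because $A_\pi(\cdot,\pi)=0$. Thus every term in Equation (1) is non-negative, and keeping only $t=0$ gives

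$$V_\sigma-V_\pi\ \ge\ A_\pi(\cdot,\sigma)\ \ge\ g_m\ \ge\ 0.$$

Since the drift is non-negative and $\beta_\pi\le1$, the objective attained by agent $i_m$ is at most $\sum_s g_m(s)\le\sum_s[V_\sigma(s)-V_\pi(s)]$. ∎

### B.2 Proof of Lemma 2

By (C), any $u\in\mathcal U^i(\pi)$ is a limit of policies $u_j\in\mathcal U^i(\pi_j)$, and $F^i_{\pi_j}(u_j)\le h^i(\pi_j)\to0$. By continuity,

$$F^i_\pi\le0\quad\text{on }\mathcal U^i(\pi).\tag{3}$$

Fix $q\in\Pi^i$ and $s\in\mathcal S$. Let $q_\varepsilon$ equal $(1-\varepsilon)\pi^i+\varepsilon q$ at $s$, and $\pi^i$ elsewhere. It lies in $\mathcal U^i(\pi)$ for small $\varepsilon>0$, and its gain and HADF vanish away from $s$. Since the gain is affine and $\nu^i_{\pi,q_\varepsilon}(s)\le1$, Inequality (3) gives

$$\varepsilon\,\beta_\pi(s)\,G^i_\pi(q|s)\ \le\ \mathfrak D^i_\pi(q_\varepsilon|s)=o(\varepsilon),$$

where the last step is the vanishing of the Gâteaux derivative. Hence $A_\pi(s,(q,\pi^{-i}))=G^i_\pi(q|s)\le0$ for every $s$, and Equation (1) yields $V_{(q,\pi^{-i})}\le V_\pi$. ∎

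## Appendix C. Proof of Theorem 1

**Step 1: improvement.** Lemma 1 gives $V_{\pi_{k+1}}\ge V_{\pi_k}$, and Property 1 follows. The values are bounded, so they converge. The increments $\Delta_k\triangleq\sum_s[V_{\pi_{k+1}}(s)-V_{\pi_k}(s)]\ge0$ satisfy

$$\sum_k\Delta_k\le M\triangleq\frac{2|\mathcal S|\max|r|}{1-\gamma}.$$

**Step 2: the first-mover values vanish.** Agent $i$ moves first at iteration $k$ with a fixed probability $p_i>0$, independently of $\pi_k$. When it does, $h^i(\pi_k)\le\Delta_k$ by Lemma 1. Thus $p_i\,\mathbb E[h^i(\pi_k)]\le\mathbb E[\Delta_k]$, and summing over $k$ gives

$$\mathbb E\Big[\sum_{k=0}^\infty h^i(\pi_k)\Big]\le\frac M{p_i}<\infty.$$

As $h^i\ge0$, almost surely $h^i(\pi_k)\to0$ for every agent $i$.

**Step 3: Nash equilibrium.** Fix a run on which this holds. Limit points exist because $\Pi$ is compact. If $\bar\pi$ is one, then Lemma 2, applied to each agent along a subsequence converging to $\bar\pi$, shows that $\bar\pi$ is a NE. This is Property 4. By continuity, the convergent sequences $V_{\pi_k}$ and $J(\pi_k)$ have the limits $V_{\bar\pi}$ and $J(\bar\pi)$, which proves Properties 2 and 3. ∎

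## Appendix D. Proof of Proposition 4

Step 1 of Appendix C holds for any orders, so $\Delta_k\to0$. Let $\bar\pi$ be a limit point. Pass to a subsequence along which $\pi_k\to\bar\pi$, $\pi_{k+1}\to\sigma$, and the order $i_{1:n}$ is constant.

By Lemma 1, the maximum attained by agent $i_m$ lies in $[0,\Delta_k]$. Taking limits as in Inequality (3), we get

$$F^{i_m}_{\bar\pi}\big(\cdot\,\big|\sigma^{i_{1:m-1}}\big)\le0\quad\text{on }\mathcal U^{i_m}(\bar\pi).$$

Equality holds at $\bar\pi^{i_m}$. By continuity it also holds at $\sigma^{i_m}$, which is feasible because the graph is closed. Uniqueness for every $m$ forces $\sigma=\bar\pi$.

Conditioning on the unchanged policies $\bar\pi^{i_{1:m-1}}$ does not alter the gain. The displayed inequality is therefore Inequality (3) with the HADF $\mathfrak D^{i_m}_{\bar\pi}(\cdot|s,\bar\pi^{i_{1:m-1}})$, and the rest of Appendix B.2 applies to every agent. Thus $\bar\pi$ is a NE, and Properties 2 and 3 follow as in Step 3. ∎
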